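\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\floatname{algorithm}{Protocol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}

\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\Coh}{\operatorname{Coh}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\acc}{P_{\mathrm{acc}}}
\allowdisplaybreaks

\title{Optimal removal of inverse queries to state-preparation unitaries}
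\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the worst-case cost of giving up the inverse of a state-preparation unitary. Specifically, let $U$ be an unknown $d$-dimensional unitary, and consider any task with classical output that depends only on the state $U\ket{0}$. We show that if the task can be solved with $T$ queries to $U$ and $U^\dag$, then it can be solved with $O(\min\{T^2,\,dT^{2/3}+\sqrt d\,T\})$ queries to $U$ alone. This bound is optimal for all $d$ and $T$: we prove that inverse-free amplitude estimation has query complexity $\Theta(\min\{1/\varepsilon^2,\,d/\varepsilon^{2/3}+\sqrt d/\varepsilon\})$. This improves both the upper bound $O(\min\{1/\varepsilon^2,d^{3/2}/\varepsilon\})$ of Chen (2025) and the lower bound $\Omega(\min\{1/\varepsilon^2,\sqrt d/\varepsilon\})$ of Escudero Guti\'errez, Lee, and Zur (2026), and it disproves a conjecture of Chen.
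\end{abstract}

\section{Introduction}

Given a unitary $U$ that prepares an unknown $d$-dimensional state $\ket\psi=U\ket0$, how much do we lose if we cannot run $U$ backwards? With both $U$ and $U^\dag$ we can reflect about $\ket\psi$. This gives the Heisenberg scaling $1/\varepsilon$ for estimating an amplitude~\cite{BHMT02}, many expectation values~\cite{HWM22}, or the whole state~\cite{vACGN23}. With only copies of $\ket\psi$, these tasks scale as $1/\varepsilon^2$. Forward-only access lies between the two models, and it is the natural model when $U$ is a physical process.

Tang and Wright~\cite{TW25a} showed that inverse-free amplitude estimation needs $\Omega(\min\{d,1/\varepsilon^2\})$ queries, so in very large dimension it is no faster than sampling. Chen~\cite{Che25} then showed that Heisenberg scaling can be recovered without learning all of $U$: the state, and hence any amplitude, can be estimated with $O(d^{3/2}/\varepsilon)$ forward queries. That paper conjectured that amplitude estimation has complexity $\Theta(\min\{d/\varepsilon,1/\varepsilon^2\})$, and it left open the general question of how much inverse queries can help.

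More recently, Escudero Guti\'errez, Lee, and Zur~\cite{ELZ26} raised the lower bound to $\Omega(\min\{1/\varepsilon^2,\sqrt d/\varepsilon\})$ (see also~\cite{ACC26}). They asked how far the $1/\varepsilon^2$ barrier extends into the high-precision regime. A gap of up to a factor of $d$ remained.

\subsection{Our results}

We give an inverse-free simulation of every protocol that extracts classical information about $\ket\psi$, and we prove that its cost is optimal in every parameter regime.

\begin{problem}[State task]
Let $\cH\cong\mathbb C^d$ have orthonormal basis $\ket0,\ldots,\ket{d-1}$. A state task assigns a set of valid classical answers to each unit vector $\ket\psi\in\cH$, independently of its global phase. A protocol solves the task with probability $p$ if, for every unitary $U$ on $\cH$, it queries $U$ and returns an answer valid for $U\ket0$ with probability at least $p$.
\end{problem}

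Promise problems are included, by declaring every answer valid outside the promise. For $T\ge1$, define
\begin{equation}\label{eq:Q}
Q(d,T)\coloneqq\min\bigl\{T^2,\ dT^{2/3}+\sqrt d\,T\bigr\}=
\begin{cases}
\Theta(T^2) & T\le d^{3/4},\\
\Theta(dT^{2/3}) & d^{3/4}\le T\le d^{3/2},\\
\Theta(\sqrt d\,T) & T\ge d^{3/2}.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:upper}
Suppose a state task is solved with probability $p$ using $T$ controlled queries to $U$ and $U^\dag$. Then, for every $\delta\in(0,1)$, it is solved with probability $p-\delta$ using $Q(d,T)\cdot\operatorname{poly}(1/\delta)$ uncontrolled forward queries to $U$.
\end{theorem}

The matching lower bound comes from amplitude estimation.

\begin{problem}[Amplitude estimation]
Given a projector $\Pi$ on $\cH$ and query access to $U$, output a number within $\varepsilon$ of $\|\Pi U\ket0\|$ with probability at least $2/3$.
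\end{problem}

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $0<\varepsilon\le1/6$, and let $\Pi$ have rank $\lceil d/2\rceil$. Amplitude estimation requires $\Omega(Q(d,1/\varepsilon))$ forward queries, even if the queries are controlled and adaptive.
\end{theorem}

These theorems have the following consequences.

\begin{corollary}\label{cor:ae}
For $d\ge 2$ and $0<\varepsilon\le1/6$, the worst-case query complexity of inverse-free amplitude estimation is
\[
\Theta\!\left(\min\left\{\frac1{\varepsilon^2},\ \frac{d}{\varepsilon^{2/3}}+\frac{\sqrt d}{\varepsilon}\right\}\right).
\]
In particular, the dependence on $d$ and $T$ in Theorem~\ref{thm:upper} is optimal.
\end{corollary}
\begin{proof}
With inverses, $O(1/\varepsilon)$ queries achieve success probability $8/\pi^2$~\cite{BHMT02}. Apply Theorem~\ref{thm:upper} with $\delta=1/10$. The lower bound is Theorem~\ref{thm:lower}.
\end{proof}

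\begin{corollary}
The expectation values in $U\ket0$ of any $M$ known observables of norm at most $1$ can all be estimated to error $\varepsilon$ using $\widetilde O(\sqrt{dM}/\varepsilon+dM^{1/3}/\varepsilon^{2/3})$ forward queries.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} to the $\widetilde O(\sqrt M/\varepsilon)$-query algorithm of~\cite{HWM22}.
\end{proof}

In the same way, the $\widetilde O(d/\varepsilon)$-query tomography of~\cite{vACGN23} becomes an inverse-free protocol with $\widetilde O(d^{3/2}/\varepsilon)$ queries when $\varepsilon\le d^{-1/2}$. Up to logarithmic factors, the Heisenberg-scaling bound of~\cite{Che25} is therefore one instance of Theorem~\ref{thm:upper}.

\subsection{Related work}

\paragraph{Inverse-free estimation.}
A whole unitary can be estimated with the optimal $\Theta(d^2/\varepsilon)$ queries without inverses~\cite{HKOT23}. For amplitudes, the upper bound of~\cite{Che25} was later recovered through classical shadows of unitary channels~\cite{HLS26}. The lower bound of~\cite{ELZ26} holds even for continuous-time forward evolution, which we do not consider. The new part of Theorem~\ref{thm:lower} is the term $d/\varepsilon^{2/3}$, which improves on that bound throughout $d^{-3/2}\ll\varepsilon\ll d^{-1/2}$. Other works show that forward queries are no better than copies once the ambient dimension is large enough~\cite{WCC26,IYM26,Gol26}.

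\paragraph{General simulation of inverse queries.}
Implementing $U^\dag$ takes $\Theta(d^2)$ forward queries~\cite{CML24,OYM24,CYZ25}. The conjugate $\overline U$ takes $d-1$ queries~\cite{MSM19} (see~\cite{Conj26} for many copies), and the transpose takes $\Theta(d\log d)$~\cite{Tra26}. Conjugating an entire protocol replaces $U,U^\dag$ by $\overline U,U^{\mathsf T}$, so these results give an $O(Td\log d)$ simulation for classical outputs. Separately, $T$ state-preparation queries can be simulated with $O(T^2)$ copies of the state~\cite{LMR14,KLL17,TWZ25}. This accounts for the term $T^2$ in \eqref{eq:Q}. Theorem~\ref{thm:upper} improves on both simulations as soon as $T\gg d^{3/4}$.

\subsection{Overview of techniques}

\paragraph{Upper bound.}
Since the output is classical, it suffices to simulate rotations towards the conjugate state $\ket{\overline\psi}$. We do so by consuming copies of the Choi state $F_U$ of $U^\dag$. One forward query maps $F_U$ to a known state, and it maps $\ket0\ket a$ to $\ket\psi\ket a$. If we query a superposition of these two inputs, their interference generates exactly the desired rotation, at a rate proportional to $1/\sqrt d$. We express this as an identity between Gram matrices and turn it into a circuit with the catalytic method of Belovs and Yolcu~\cite{BY23}. With about $m$ copies of $F_U$, we can simulate $T$ rotations using $O(m+dT^2/m)$ queries.

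Making these copies one at a time would cost $m(d-1)$ queries. However, $F_U^{\otimes m}$ is concentrated on Young diagrams with $O(\sqrt m+m/d)$ columns, and each column can be conjugated with at most $d$ queries. This is the determinant duality used in~\cite{MSM19,Che25}. The total cost is $O(m+d\sqrt m+dT^2/m)$, and the best choice of $m$ gives $O(dT^{2/3}+\sqrt d\,T)$.

\paragraph{Lower bound.}
We compare amplitude $0$ with a small complex amplitude $z$, and randomize the rest of the unitary. The final state $\Psi$ becomes a polynomial in the random entries. Its derivative in $\bar z$ can be large, but much of that derivative can be imitated by an operator $D$ acting only on the hidden randomness. We choose $D$ by a regularized linear regression whose variables are Lie algebra generators. An induction over the queries bounds the residual $(\partial_{\bar z}+D)\Psi$ by a Schur complement. A Bochner-type identity then shows that the acceptance probability cannot fall quickly, provided that $[D,D^\dag]$ is bounded above.

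Both the Schur complement and the commutator are diagonal in a Gelfand--Tsetlin basis, where interlacing gives the bounds we need. Identities of this kind are familiar from the theory of Yangians~\cite{Mol07}. We derive the ones we use directly.

\subsection{Discussion}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & Amplitude estimation & Any $T$-query state task\\ \hline
Previous upper bound & $O(\min\{1/\varepsilon^2,d^{3/2}/\varepsilon\})$~\cite{Che25} & $O(\min\{T^2,Td\log d\})$, via~\cite{TWZ25,Tra26}\\ \hline
Previous lower bound & $\Omega(\min\{1/\varepsilon^2,\sqrt d/\varepsilon\})$~\cite{ELZ26} & $\Omega(\min\{T^2,\sqrt d\,T\})$, via~\cite{ELZ26}\\ \hline
This work & $\Theta(Q(d,1/\varepsilon))$ & $\Theta(Q(d,T))$\\ \hline
\end{tabular}
\caption{Worst-case numbers of forward queries. The general upper bounds also apply to amplitude estimation, with $T=O(1/\varepsilon)$.}\label{tab:summary}
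\end{table}

Table~\ref{tab:summary} compares our bounds with earlier ones. Sampling remains optimal for amplitude estimation down to $\varepsilon=\Theta(d^{-3/4})$ and no further. This answers the question of~\cite{ELZ26} for discrete queries, and the conjecture of~\cite{Che25} fails below this threshold.

The worst-case overhead $Q(d,T)/T$ is not monotone in $T$. It rises to $\Theta(d^{3/4})$ and then falls to $\Theta(\sqrt d)$. It was suggested in~\cite{Che25} that the benefit of inverses might grow from $\sqrt d$ to $d$ as one passes from the whole state to a single amplitude. Theorem~\ref{thm:upper} shows that once $T\ge d^{3/2}$, no state task gains more than $O(\sqrt d)$.

Our simulation concerns query complexity only, and it would be useful to make it gate-efficient. We also leave open the optimal cost for tasks that depend on several columns of $U$.

\section{Preliminaries}

\subsection{Query model}
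Inner products are linear in the second argument, and $[k]=\{1,\ldots,k\}$. We often omit kets on vectors and tensor products with the identity. Let $\cH_\bot=\cH\oplus\mathbb C\ket\bot$. A controlled forward query is equivalent to applying $\tU\coloneqq U\oplus1$ to a register $\cH_\bot$. After deferring measurements, an $n$-query forward protocol prepares
\begin{equation}\label{eq:protocol}
\Psi=V_n\tU V_{n-1}\cdots V_1\tU V_0\ket{\mathrm{init}}
\end{equation}
with fixed unitaries $V_t$, and then measures. Queries are controlled unless stated otherwise. Fact~\ref{fact:control} removes the control at the end.

We allow separable infinite-dimensional workspaces. This adds no power, because the states in \eqref{eq:protocol} are polynomials in the entries of $U$ and so span a finite-dimensional space.

\subsection{State conversion with a catalyst}
We use the following result of Belovs and Yolcu. Its short proof is recalled in Section~\ref{sec:facts}.

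\begin{fact}[\cite{BY23}; see also~\cite{BJY24}]\label{fact:catalyst}
Let $O_x$ be unitaries, $a_x,b_x$ unit vectors, and $v_x$ vectors on which $O_x\otimes I$ acts. Suppose that for all indices $x,y$,
\begin{equation}\label{eq:gram}
\ip{a_x}{a_y}-\ip{b_x}{b_y}=\ip{v_x}{(I-O_x^\dag O_y)v_y}.
\end{equation}
For every integer $K\ge1$, there is a circuit with $K$ controlled queries to $O_x$ that maps each $a_x$ to within distance $2\|v_x\|/\sqrt K$ of $b_x$, up to a fixed ancilla state.
\end{fact}

\subsection{Young diagrams and the Gelfand--Tsetlin basis}\label{sec:GT}
Let $\cQ^k_\nu$ be the irreducible representation of $\mathbb U_k$ labeled by a Young diagram $\nu=(\nu_1,\ldots,\nu_k)$, and let $|\nu|$ be the number of boxes. The diagram $\nu+e_i$ has one more box in row $i$. For $\lambda=(\lambda_1,\ldots,\lambda_{k+1})$, we write $\nu\precsim\lambda$ if $\lambda_i\ge\nu_i\ge\lambda_{i+1}$ for all $i\in[k]$. Restricted to $\mathbb U_k$, the space $\cQ^{k+1}_\lambda$ is the direct sum of the blocks $\cQ^k_\nu$ with $\nu\precsim\lambda$. Define
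\[
x_i=\nu_i+k-i,\qquad y_j=\lambda_j+k+1-j,\qquad X(t)=\prod_{i=1}^k(t+x_i),\qquad Y_\lambda(t)=\prod_{j=1}^{k+1}(t+y_j).
\]
In these coordinates, $\nu\precsim\lambda$ reads
\begin{equation}\label{eq:interlace}
y_i\ge x_i+1,\qquad x_i\ge y_{i+1}\ge0.
\end{equation}

For $b\in[k]$, let $C_b^{\nu,i}:\cQ_\nu^k\to\cQ^k_{\nu+e_i}$ send $v$ to the $(\nu+e_i)$-component of $v\otimes\ket b$ under the Clebsch--Gordan transform. These maps are real matrices in the orthonormal Gelfand--Tsetlin basis. Unitarity of the transform and Schur's lemma give
\begin{equation}\label{eq:CG}
\sum_bC_b^{\nu,i}(C_b^{\nu,j})^{\mathsf T}=\delta_{ij}I,\qquad
\sum_b(C_b^{\nu-e_i,i})^{\mathsf T}C_b^{\nu-e_j,j}=\delta_{ij}\,\Delta_i(\nu-e_i)\,I,
\end{equation}
where, by the Weyl dimension formula,
\begin{equation}\label{eq:Delta}
\Delta_i(\nu)\coloneqq\frac{\dim\cQ^k_{\nu+e_i}}{\dim\cQ^k_\nu}=\prod_{j\ne i}\frac{x_j-x_i-1}{x_j-x_i}.
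\end{equation}

\begin{fact}[Gelfand--Tsetlin formulas; see {\cite[Ch.~18]{VK92}}]\label{fact:GT}
Let $E_{ij}$, for $i,j\in[k]\cup\{*\}$, be the matrix units of $\mathfrak{gl}_{k+1}$ acting on $\cQ^{k+1}_\lambda$. In the orthonormal Gelfand--Tsetlin basis they are real, and $E_{ij}^{\mathsf T}=E_{ji}$. On block $\nu$, each $E_{bc}$ with $b,c\in[k]$ acts by a matrix independent of $\lambda$, and $E_{**}$ acts as $|\lambda|-|\nu|$. Moreover, $E_{b*}=\sum_{i=1}^kE_b^{(i)}$, where $E_b^{(i)}$ maps block $\nu$ to block $\nu+e_i$ by the matrix $a_i(\lambda,\nu)\,C_b^{\nu,i}$. The real scalar $a_i(\lambda,\nu)$ satisfies
\begin{equation}\label{eq:a}
a_i(\lambda,\nu)^2=-\frac{Y_\lambda(-x_i-1)}{\prod_{j\ne i}(x_j-x_i-1)}
\end{equation}
when both $\nu$ and $\nu+e_i$ interlace $\lambda$.
\end{fact}

In all other cases we set $a_i(\lambda,\nu)=0$, and any term containing this factor is read as zero.

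\section{Simulation protocol}

In this section we prove Theorem~\ref{thm:upper}. Throughout, $\psi=U\ket0$ and $0<\delta\le1/2$.

\subsection{A canonical oracle}
For a unit vector $\chi\in\cH$, define operators on $\cH_\bot$ by
\[
G_\chi\coloneqq\ketbra\chi\bot-\ketbra\bot\chi,\qquad O_\chi\coloneqq\exp\bigl(\tfrac\pi2G_\chi\bigr).
\]
Thus $O_\chi$ maps $\ket\bot\mapsto\ket\chi$ and $\ket\chi\mapsto-\ket\bot$, and it fixes all vectors orthogonal to both. The next lemma, proved in Section~\ref{sec:canonical}, lets us work with this oracle.

\begin{lemma}\label{lem:canonical}
Suppose a state task is solved with probability $p$ using $T$ controlled queries to $U$ and $U^\dag$. Then a randomized protocol with $K=O(T/\delta^4)$ controlled queries to $O_\psi$ returns an answer valid for $\psi$ with probability at least $p-2\delta$. The same is true with queries to $O_{\overline\psi}$ in place of $O_\psi$.
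\end{lemma}

\subsection{Resource state}
Let $\Phi=d^{-1/2}\sum_a\ket a\ket a$, and define
\[
F_U\coloneqq(U^\dag\otimes I)\Phi=(I\otimes\overline U)\Phi.
\]
For a unit vector $\varphi$ and $m\ge0$, define the coherent state $\Coh(m,\varphi)\coloneqq\bigoplus_{j\ge0}\sqrt{e^{-m}m^j/j!}\ \varphi^{\otimes j}$. It satisfies
\begin{equation}\label{eq:coh}
\ip{\Coh(m,\varphi)}{\Coh(m,\varphi')}=\exp\bigl(m(\ip\varphi{\varphi'}-1)\bigr).
\end{equation}

\begin{lemma}\label{lem:resource}
For $m\ge1$, the state $\Coh(m,F_U)$ can be prepared to trace distance $\delta$ using $O(m+d\sqrt m+d\log(1/\delta))$ forward queries.
\end{lemma}
\begin{proof}
We have $\Coh(m,F_U)=\pi(U)\Coh(m,\Phi)$, where $\pi(U)=\bigoplus_j(I\otimes\overline U)^{\otimes j}$. By Schur--Weyl duality, $\pi$ is a direct sum of conjugates of representations $\cQ^d_\lambda$. Let
\[
\ell=\bigl\lceil6\sqrt m+36m/d+2\log_2(1/\delta)\bigr\rceil,
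\]
and let $P_\ell$ project onto the summands with $\lambda_1\le\ell$.

For such $\lambda$, the conjugate of $\cQ_\lambda^d$ multiplied by $\det(U)^\ell$ is the irreducible representation with diagram $(\ell-\lambda_d,\ldots,\ell-\lambda_1)$. This diagram has at most $d\ell$ boxes, so it occurs in $\tU^{\otimes d\ell}$. Hence a fixed isometry embeds the representation $\det(U)^\ell\pi(U)$, restricted to the range of $P_\ell$, into $\tU^{\otimes d\ell}\otimes I$. We can therefore apply this representation to the normalization of $P_\ell\Coh(m,\Phi)$ with $d\ell$ queries. The factor $\det(U)^\ell$ is a global phase, so the trace distance error is $\|(I-P_\ell)\Coh(m,\Phi)\|$.

The weights of the diagrams in $\Phi^{\otimes j}$ form the Schur--Weyl distribution of the maximally mixed state. By the Robinson--Schensted--Knuth correspondence, $\lambda_1$ is then distributed as the length of the longest weakly increasing subsequence of a uniform word in $[d]^j$ (see, e.g.,~\cite{OW16}). A union bound gives $\Pr[\lambda_1\ge\ell]\le\binom j\ell\binom{d+\ell-1}\ell d^{-\ell}$. For $j$ Poisson with mean $m$ we have $\E\binom j\ell=m^\ell/\ell!$. The squared error is therefore at most
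\[
\left(\frac{em}\ell\right)^{\ell}\left(\frac{e(d+\ell)}{d\ell}\right)^\ell=\left(e^2\Bigl(\frac m{\ell^2}+\frac m{d\ell}\Bigr)\right)^\ell\le2^{-\ell}\le\delta^2.\qedhere
\]
\end{proof}

\subsection{Simulating the conjugate oracle}

\begin{lemma}\label{lem:simulate}
Let $\mathcal C$ be a circuit with a fixed initial state and $K\ge1$ controlled queries to $O_{\overline\psi}$, and let $m\ge1$. Given $\Coh(m,F_U)$, the final state of $\mathcal C$ can be prepared to trace distance $\delta$ using $O((m+dK^2/m)/\delta^2)$ forward queries to $U$.
\end{lemma}
\begin{proof}
Regard each query of $\mathcal C$ as an evolution for time $\pi/2$ with generator $H_U\coloneqq G_{\overline\psi}\otimes P$, where $P$ is the control projector. The total time is $\tau=\pi K/2$. Let $\Psi_U(t)$ be the state at time $t$. With $J_a\coloneqq-\ketbra\bot a\otimes P$ and $\psi_a\coloneqq\bra aU\ket0$, we have
\[
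H_U=\sum_{a=0}^{d-1}\bigl(\psi_aJ_a-\overline{\psi_a}J_a^\dag\bigr),\qquad\text{and}\qquad P'\coloneqq\sum_aJ_a^\dag J_a\ \text{ is a projector}.
\]
Let $V$ be another unitary, and put $\psi'=V\ket0$. The fixed gates of $\mathcal C$ do not change $\ip{\Psi_U}{\Psi_V}$. During a query,
\begin{equation}\label{eq:evolve}
\frac{\mathrm d}{\mathrm dt}\ip{\Psi_U}{\Psi_V}=\ip{\Psi_U}{(H_V-H_U)\Psi_V}.
\end{equation}

Set $\beta=\sqrt{m/\tau}$ and $\alpha=\sqrt d/\beta$. Define
\[
w_U(t)\coloneqq\Bigl(\beta\,F_U\otimes\Psi_U+\alpha\sum_a\ket0\ket a\otimes J_a\Psi_U\Bigr)\ \oplus\ \Bigl(\alpha\ket0\otimes(I-P')\Psi_U\Bigr).
\]
In both summands, the first tensor factor is the query register. The operator $Z=I-U^\dag V$ on this register satisfies
\begin{align*}
\bra{F_U}Z\ket{F_V}&=\ip{F_U}{F_V}-1, & \bra0Z\ket0&=1-\ip\psi{\psi'},\\
\bra{F_U}Z\ket{0,a}&=(\psi_a-\psi'_a)/\sqrt d, & \bra{0,a}Z\ket{F_V}&=(\overline{\psi'_a}-\overline{\psi_a})/\sqrt d.
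\end{align*}
Since $\alpha\beta=\sqrt d$, the two cross terms combine into $H_U-H_V$, and we obtain
\begin{equation}\label{eq:key}
\ip{w_U}{Zw_V}=\Bigl[\beta^2\bigl(\ip{F_U}{F_V}-1\bigr)+\alpha^2\bigl(1-\ip\psi{\psi'}\bigr)\Bigr]\ip{\Psi_U}{\Psi_V}+\ip{\Psi_U}{(H_U-H_V)\Psi_V}.
\end{equation}

Now let $\gamma_U(t)\coloneqq\Coh(\beta^2(\tau-t),F_U)\otimes\Coh(\alpha^2t,\psi)$. By \eqref{eq:coh}, the bracket in \eqref{eq:key} is minus the logarithmic derivative of $\ip{\gamma_U}{\gamma_V}$. Together with \eqref{eq:evolve}, this gives
\[
\ip{w_U\otimes\gamma_U}{Z\,w_V\otimes\gamma_V}=-\frac{\mathrm d}{\mathrm dt}\ip{\Psi_U\otimes\gamma_U}{\Psi_V\otimes\gamma_V}.
\]
Integrating over $[0,\tau]$ yields \eqref{eq:gram} for the oracle $U$, with
\[
a_U=\Psi_U(0)\otimes\gamma_U(0),\qquad b_U=\Psi_U(\tau)\otimes\gamma_U(\tau),
\]
and with $v_U$ the square-integrable function $t\mapsto w_U(t)\otimes\gamma_U(t)$. The vector $a_U$ is $\Coh(m,F_U)$ tensored with a known state. The vector $b_U$ is the final state of $\mathcal C$ tensored with a state that we discard. Finally,
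\[
\|v_U\|^2\le\tau(\alpha+\beta)^2\le2(m+d\tau^2/m),
\]
so the claim follows from Fact~\ref{fact:catalyst}.
\end{proof}

\subsection{The protocol}

\begin{algorithm}[H]
\caption{Removing inverse queries}\label{alg:main}
\begin{algorithmic}[1]
\Require A $T$-query protocol for a state task, and forward queries to $U$.
\Ensure An answer for $\psi=U\ket0$.
\State Sample the circuit $\mathcal C$ that makes $K$ queries to $O_{\overline\psi}$. \Comment{Lemma~\ref{lem:canonical}}
\State Set $m=\min\{K^{4/3},\sqrt d\,K\}$ and prepare $\Coh(m,F_U)$. \Comment{Lemma~\ref{lem:resource}}
\State Convert this state into the final state of $\mathcal C$. \Comment{Lemma~\ref{lem:simulate}}
\State Perform the final measurement of $\mathcal C$ and \textbf{return} its outcome.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Protocol~\ref{alg:main} succeeds with probability at least $p-4\delta$. Our choice of $m$ gives
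\[
m\le\sqrt d\,K,\qquad d\sqrt m\le dK^{2/3},\qquad dK^2/m=\max\{dK^{2/3},\sqrt d\,K\}.
\]
Hence the protocol uses $(dT^{2/3}+\sqrt d\,T)\operatorname{poly}(1/\delta)$ queries.

For the bound $T^2$, use the version of Lemma~\ref{lem:canonical} with $O_\psi$. Each of the states $\varphi_\pm=(\ket\bot\pm\mathrm i\ket\psi)/\sqrt2$ costs one query, and $\ketbra{\varphi_+}{\varphi_+}-\ketbra{\varphi_-}{\varphi_-}=\mathrm iG_\psi$. Density matrix exponentiation~\cite{LMR14,KLL17} implements controlled $\exp(\eta G_\psi)$ to diamond distance $O(\eta^2)$ from one copy of each state. Thus $O(K^2/\delta)$ queries simulate the whole circuit to error $\delta$.

Choose the cheaper protocol, rescale $\delta$, and remove the control with Fact~\ref{fact:control}.
\end{proof}

\section{Lower bound}

In this section we prove Theorem~\ref{thm:lower}. Let $k=\lfloor d/2\rfloor-1$ and $\rho=3\varepsilon\le1/2$. After a known change of output basis, $\Pi=\sum_{u>k}\ketbra uu$. An $n$-query estimator gives a protocol that accepts with probability at least $2/3$ when the amplitude is $0$, and at most $1/3$ when it is $\rho$. We assume that $n\rho^2\le1$, since otherwise $n=\Omega(1/\varepsilon^2)$ and we are done.

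\subsection{Hard instances}
For $u>k$ and a complex number $z$ with $|z|\le\rho$, let
\[
R_z=c\ketbra00+z\ketbra u0-\bar z\ketbra0u+c\ketbra uu,\qquad c=\sqrt{1-|z|^2}.
\]
Let $g$ be a Haar-random unitary on the span of $\ket0,\ket1,\ldots,\ket k$. Let $h$ be an independent Haar-random unitary on the span of $\ket1,\ldots,\ket k,\ket u$. We extend $R_z$, $g$ and $h$ by the identity to $\cH_\bot$. The oracle $gR_zh$ has amplitude $|z|$.

We first arrange that few queries return $\ket u$. Write $\Psi_t$ for the state just before the $t$-th query, and $\acc$ for the accepting projector.

\begin{lemma}\label{lem:counter}
Let $M=\lceil12n/d\rceil$. There are an index $u>k$ and an $n$-query forward protocol with the following properties.
\begin{enumerate}
\item For every oracle $U$, we have $\sum_t\|\bra u\tU\Psi_t\|^2\le M$.
\item Let $p(z)$ be the acceptance probability on $gR_zh$, averaged over $g$ and $h$. Then $p(0)\ge1/2$, and $p(z)\le1/3$ whenever $|z|=\rho$.
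\end{enumerate}
\end{lemma}
\begin{proof}
For each $u>k$, modify the given protocol as follows. After every query, coherently increment a counter if the query register holds $\ket u$. Once the counter reaches $M$, make all further queries on $\ket\bot$ and reject. The sum in the first property is the expected final value of the counter, so it is at most $M$.

Let $\Psi^{u,j}$ be the part of the original final state $\Psi$ that is homogeneous of degree $j$ in row $u$ of $U$. For $j<M$, this is exactly the branch of the modified protocol with counter value $j$. The modified protocol thus accepts with probability $\sum_{j<M}\|\acc\Psi^{u,j}\|^2$. On the other hand,
\[
\sum_{j\ge0}\|\acc\Psi^{u,j}(U)\|^2=\E_\theta\bigl\|\acc\Psi\bigl(e^{\mathrm i\theta\ketbra uu}U\bigr)\bigr\|^2
\]
for uniform $\theta\in[0,2\pi)$, and the phase does not change the amplitude. So at amplitude $\rho$ the modified protocol accepts with probability at most $1/3$. At amplitude $0$ it accepts with probability at least $2/3-n_u(U)/M$, where $n_u(U)=\sum_jj\|\Psi^{u,j}(U)\|^2$.

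Now take $U=gW$, where $W$ is Haar-random among the unitaries fixing $\ket0$. This distribution is invariant under independent phases on all rows $u>k$. Hence the parts of $\Psi$ with different multidegrees in these rows are orthogonal on average. Their total degree is at most $n$, so $\sum_{u>k}\E n_u(U)\le n$. Some $u$ therefore has $\E n_u(U)\le2n/d\le M/6$, and its modified protocol accepts $gW$ with average probability at least $1/2$.

Since $ghW$ and $gW$ have the same distribution, we can fix a $W$ for which the average over $g$ and $h$ is at least $1/2$. The oracle $gR_zhW$ still has amplitude $|z|$. Absorbing $W$ into the gates gives the second property.
\end{proof}

From now on, $\Psi=\Psi(z)$ is the final state of this protocol on the oracle $gR_zh$. Put $\phi_t\coloneqq\bra uh\Psi_t$. We have $\bra ugR_zh=z\bra0+c\bra uh$ and $c^2\ge3/4$. Hence, for all $g$, $h$ and $z$,
\begin{equation}\label{eq:N}
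\sum_t\|\phi_t\|^2\le\tfrac83\bigl(M+n|z|^2\bigr)\le N\coloneqq3(M+1).
\end{equation}

\subsection{Bounding the derivatives}
Let $\mathcal P$ be the space of polynomials of degree at most $n$ in the entries of $g$ and at most $n$ in the entries of $h$, with values in the protocol's Hilbert space. We give it the $L^2$ inner product of the Haar measure. Then $\Psi(z)$ is a unit vector in $\mathcal P$, and $p(z)=\|\acc\Psi(z)\|^2$. Define operators on $\mathcal P$ by
\[
A_{ij}=\sum_ag_{ai}\frac\partial{\partial g_{aj}}\quad(i,j\in\{0\}\cup[k]),\qquad
B_{ij}=\sum_ah_{ia}\frac\partial{\partial h_{ja}}\quad(i,j\in[k]\cup\{u\}).
\]
They are derivations with $A_{ij}g=g\ketbra ij$ and $B_{ij}h=\ketbra jih$. They form two commuting representations of $\mathfrak{gl}_{k+1}$, with $A_{ij}^\dag=A_{ji}$ and $B_{ij}^\dag=B_{ji}$, and they commute with $\acc$. For $b,b'\in[k]$, the matrix $R_z$ commutes with $\ketbra b{b'}$. Therefore $\Psi$ and $\acc\Psi$ lie in
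\[
\mathcal F\coloneqq\{f\in\mathcal P:\ A_{bb'}f=B_{b'b}f\ \text{ for all }b,b'\in[k]\}.
\]

For $i=0,\ldots,k$, define
\[
\zeta_i\coloneqq\sum_{t=1}^nV_n\tU\cdots V_{t+1}\tU V_t\,\bigl(g\ket i\otimes\phi_t\bigr).
\]
Write $\partial$ and $\bar\partial$ for the derivatives in $z$ and $\bar z$. We have $\bar\partial R_z=-\ketbra0u-\frac z{2c}(\ketbra00+\ketbra uu)$. The product rule now gives
\begin{equation}\label{eq:derivs}
\|\bar\partial\Psi+\zeta_0\|\le n|z|\le\sqrt n,\qquad\zeta_b=B_{ub}\Psi\quad(b\in[k]),\qquad\ip\Psi{B_{uu}\Psi}=\sum_t\|\phi_t\|^2\le N.
\end{equation}

Let $\sA=(A_{ij})_{i,j=0}^k$ act as a block matrix on tuples $\xi=(\xi_0,\ldots,\xi_k)$. It is self-adjoint. It is also positive semidefinite. To see this, use the Fock inner product on polynomials, in which $\partial/\partial g_{ai}$ is adjoint to multiplication by $g_{ai}$. There the quadratic form of $\sA$ is $\sum_a\|\sum_j\partial\xi_j/\partial g_{aj}\|^2$, so all eigenvalues of $\sA$ are nonnegative.

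\begin{lemma}\label{lem:causal}
Let $\zeta=(\zeta_0,\ldots,\zeta_k)$. For every $\xi\in\mathcal P^{k+1}$, we have $|\ip\xi\zeta|^2\le N\ip\xi{\sA\xi}$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, it suffices to prove this for each fixed $h$, with inner products averaged over $g$ only. Absorb $R_zh$ into the gate preceding each query, and call the resulting gates $V_t'$. Let $\mathcal K_t$ be the space of $(k+1)$-tuples of polynomials in $g$ of degree at most $t$. Multiplication by $V'_tg$ is an isometry $S_t:\mathcal K_{t-1}\to\mathcal K_t$. Define $\Lambda\phi=(\ket i\otimes\phi)_{i=0}^k$, so that $\Lambda^\dag\xi=\sum_j\bra j\xi_j$. Then $\zeta=\zeta^{(n)}$, where
\[
\zeta^{(0)}=0,\qquad\zeta^{(t)}=S_t\bigl(\zeta^{(t-1)}+\Lambda\phi_t\bigr).
\]
Put $N_t=\sum_{s\le t}\|\phi_s\|^2$. We show by induction that $|\ip\xi{\zeta^{(t)}}|^2\le N_t\ip\xi{\sA\xi}$ for all $\xi\in\mathcal K_t$. This is trivial for $t=0$.

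From $A_{ij}g=g\ketbra ij$ we get $\sA S_t=S_t(\sA+\Lambda\Lambda^\dag)$. So the range of $S_t$ is invariant under $\sA$, and the projector $S_tS_t^\dag$ commutes with $\sA\succeq0$. With $\xi'=S_t^\dag\xi$, it follows that
\[
\ip\xi{\sA\xi}\ge\ip{S_t\xi'}{\sA S_t\xi'}=\ip{\xi'}{\sA\xi'}+\|\Lambda^\dag\xi'\|^2.
\]
The induction hypothesis and Cauchy--Schwarz then give
\[
|\ip\xi{\zeta^{(t)}}|\le\sqrt{N_{t-1}\ip{\xi'}{\sA\xi'}}+\|\phi_t\|\,\|\Lambda^\dag\xi'\|\le\sqrt{N_t\ip\xi{\sA\xi}}.
\]
Finally, $N_n\le N$ by \eqref{eq:N}.
\end{proof}

The operator $A_{00}$ counts the degree in column $0$ of $g$, so $A_{00}\preceq n$. Taking $\xi=(\zeta_0,0,\ldots,0)$ gives $\|\zeta_0\|^2\le nN$. By \eqref{eq:derivs},
\begin{equation}\label{eq:first}
\|\bar\partial\Psi\|\le\sqrt n+\sqrt{nN}.
\end{equation}

\subsection{Subtracting the hidden directions}
The bound \eqref{eq:first} will give the term $\sqrt d/\varepsilon$. To obtain $d/\varepsilon^{2/3}$, we remove from $\zeta_0$ the part that can be predicted from $\zeta_1,\ldots,\zeta_k$. Assume $1\le k\le n$. Let $L=n/k$ and $\sA'=(A_{bb'})_{b,b'\in[k]}\succeq0$, and define
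\[
\widehat A_b\coloneqq\sum_{b'\in[k]}\bigl[(\sA'+L)^{-1}\bigr]_{bb'}A_{b'0},\qquad
D\coloneqq\sum_{b\in[k]}\widehat A_b^\dag B_{ub},\qquad
\Sigma\coloneqq A_{00}+L-\sum_{b\in[k]}A_{0b}\widehat A_b.
\]
Thus $\Sigma$ is the Schur complement of $\sA'+L$ in $\sA+L$. The proofs of the next two lemmas are deferred to Sections~\ref{sec:spectral} and~\ref{sec:disc}.

\begin{lemma}\label{lem:spectral}
On $\mathcal P$ we have $\Sigma\preceq18L^2$. Moreover, every $f\in\mathcal F$ satisfies
\[
\ip f{[D,D^\dag]f}\le36L\,\ip f{(L+k+B_{uu})f}.
\]
\end{lemma}

\begin{lemma}\label{lem:disc}
Let $f$ be a smooth function from the disc $|z|\le\rho$ to a Hilbert space, and let $D$ be any bounded operator independent of $z$. Suppose that for some $\sigma,\kappa\ge0$ and all $z$,
\[
\|f\|\le1,\qquad\|(\bar\partial+D)f\|\le\sigma,\qquad\ip f{[D,D^\dag]f}\le\kappa.
\]
Then the average of $\|f(z)\|^2$ over $|z|=\rho$ is at least $\|f(0)\|^2-4\rho\sigma-\rho^2(\sigma^2+\kappa)$.
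\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f=\acc\Psi$. If Lemma~\ref{lem:disc} applies to $f$ with parameters $\sigma$ and $\kappa$, then Lemma~\ref{lem:counter} forces $4\rho\sigma+\rho^2(\sigma^2+\kappa)\ge1/6$. Hence
\begin{equation}\label{eq:force}
\sigma^2+\kappa=\Omega(1/\varepsilon^2).
\end{equation}
We apply this twice, recalling that $N=O(1+n/d)$.

First use the zero operator in Lemma~\ref{lem:disc}. By \eqref{eq:first} we can take $\sigma^2=O(nN)$ and $\kappa=0$, so
\begin{equation}\label{eq:bound1}
n+n^2/d=\Omega(1/\varepsilon^2).
\end{equation}
If $n\le d$, this gives $n=\Omega(1/\varepsilon^2)$. If $d\le3$, it gives $n=\Omega(1/\varepsilon)$. The theorem holds in both cases, so assume $n>d\ge4$. Then $1\le k\le n$ and $k\ge d/5$.

Next use the operator $D$ defined above. Put $\eta=\zeta_0-D\Psi$ and $\xi=(\eta,-\widehat A_1\eta,\ldots,-\widehat A_k\eta)$. By \eqref{eq:derivs}, $\ip\xi\zeta=\|\eta\|^2$. By Lemma~\ref{lem:spectral},
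\[
\ip\xi{\sA\xi}\le\ip\xi{(\sA+L)\xi}=\ip\eta{\Sigma\eta}\le18L^2\|\eta\|^2.
\]
Lemma~\ref{lem:causal} now gives $\|\eta\|^2\le18L^2N$. Since $\acc$ commutes with $D$ and with $B_{uu}\succeq0$, \eqref{eq:derivs} and Lemma~\ref{lem:spectral} allow us to take
\[
\sigma=\sqrt n+\sqrt{18L^2N},\qquad\kappa=36L(L+k+N).
\]
Here $L,N=\Theta(n/d)$ and $Lk=n$, so \eqref{eq:force} becomes
\begin{equation}\label{eq:bound2}
n+n^3/d^3=\Omega(1/\varepsilon^2).
\end{equation}

By \eqref{eq:bound1} and \eqref{eq:bound2}, either $n=\Omega(1/\varepsilon^2)$, or both $n=\Omega(\sqrt d/\varepsilon)$ and $n=\Omega(d/\varepsilon^{2/3})$. In either case $n=\Omega(Q(d,1/\varepsilon))$.
\end{proof}

\section{Deferred lemmas and proofs}

\subsection{Some facts}\label{sec:facts}

\begin{proof}[Proof of Fact~\ref{fact:catalyst}]
By \eqref{eq:gram}, the families $a_x\oplus O_xv_x$ and $b_x\oplus v_x$ have the same inner products. After enlarging the workspace, a unitary $S$ independent of $x$ maps the first family to the second. Attach a uniform superposition over $K$ labels, which splits $a_x$ into $K$ orthogonal copies of $a_x/\sqrt K$.

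Suppose an extra direct summand holds $v_x/\sqrt K$. In round $j$, query $O_x$ on that summand, and then apply $S$ to it together with the $j$-th copy. Each round turns one copy into $b_x/\sqrt K$ and restores $v_x/\sqrt K$. Starting with the extra summand empty changes the final vector by $\|v_x\|/\sqrt K$. Dropping it from the final vector costs the same amount.
\end{proof}

\begin{fact}[cf.~\cite{TW25b}]\label{fact:control}
If a state task is solved with probability $p$ using $n$ controlled forward queries, then it is solved with probability $p$ using $n$ uncontrolled forward queries.
\end{fact}
\begin{proof}
Add a counter and $n$ spare registers in state $\ket0$. When the query register holds $\ket\bot$ and the counter is $j$, route the query to spare register $j+1$ and increment the counter. The final state is $\sum_j\Psi^{[n-j]}\otimes\ket j\ket\psi^{\otimes j}\ket0^{\otimes(n-j)}$, where $\Psi^{[i]}$ is the part of $\Psi$ of degree $i$ in $U$. Tracing out the new registers leaves $\sum_i\ketbra{\Psi^{[i]}}{\Psi^{[i]}}$. This is the original output on $e^{\mathrm i\theta}U$, averaged over $\theta$, and these oracles all have the same valid answers.
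\end{proof}

The next two facts use the notation of Section~\ref{sec:GT}.

\begin{fact}\label{fact:eigen}
On block $\nu$, we have $\sum_{c\in[k]}E_{bc}E_c^{(i)}=(x_i+1)E_b^{(i)}$.
\end{fact}
\begin{proof}
The Casimir operator $\Gamma=\sum_{b,c\in[k]}E_{bc}E_{cb}$ acts on block $\nu$ as $\sum_j\nu_j(\nu_j+k+1-2j)$. Hence $[\Gamma,E_b^{(i)}]=(2x_i+2-k)E_b^{(i)}$ on that block. The commutation relations give $[\Gamma,E_{b*}]=2\sum_cE_{bc}E_{c*}-kE_{b*}$. Compare the components in block $\nu+e_i$.
\end{proof}

\begin{fact}\label{fact:fractions}
Let $\nu\precsim\lambda$ and $\nu\precsim\mu$, and put $q_i(\nu)=a_i(\lambda,\nu)^2a_i(\mu,\nu)^2\Delta_i(\nu)$. Then
\begin{align}
\frac{Y_\lambda(t)}{X(t+1)}&=t+|\lambda|-|\nu|-\sum_i\frac{a_i(\lambda,\nu)^2\Delta_i(\nu)}{t+x_i+1},\label{eq:pf1}\\
\frac{Y_\mu(t)}{X(t)}&=t+k+|\mu|-|\nu|-\sum_i\frac{a_i(\mu,\nu-e_i)^2}{t+x_i}.\label{eq:pf2}
\end{align}
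The product $H(t)$ of these two functions satisfies, for some constants $c_0$ and $c_1\ge0$,
\begin{equation}\label{eq:pf3}
H(t)=t^2+c_1t+c_0-\sum_i\frac{q_i(\nu)}{t+x_i+1}+\sum_i\frac{q_i(\nu-e_i)}{t+x_i}.
\end{equation}
\end{fact}
\begin{proof}
The polynomial parts come from expanding at infinity, and $c_1=k+|\lambda|+|\mu|-2|\nu|\ge0$. The $x_i$ are distinct, so the poles in \eqref{eq:pf1} and \eqref{eq:pf2} are simple. Their residues follow from \eqref{eq:Delta} and \eqref{eq:a}. This also covers the cases where $a_i$ was set to zero. Indeed, $\nu+e_i\not\precsim\lambda$ means $\nu_i=\lambda_i$, and then $Y_\lambda(-x_i-1)=0$. Likewise, $\nu-e_i\not\precsim\lambda$ means $\nu_i=\lambda_{i+1}$, and then $Y_\lambda(-x_i)=0$. The same holds for $\mu$.

If \eqref{eq:pf1} has a pole at $-x_i-1$, then $\nu+e_i$ is a Young diagram, so
\[
X(-x_i-1)=-\prod_{j\ne i}(x_j-x_i-1)\ne0.
\]
The function \eqref{eq:pf2} then takes the value $a_i(\mu,\nu)^2$ at this point. If \eqref{eq:pf2} has a pole at $-x_i$, then $\nu-e_i$ is a Young diagram, so $X(1-x_i)\ne0$. The function \eqref{eq:pf1} then takes the value $-a_i(\lambda,\nu-e_i)^2\Delta_i(\nu-e_i)$ there. Thus $H$ has only simple poles, with the residues stated in \eqref{eq:pf3}.
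\end{proof}

\subsection{Proof of Lemma~\ref{lem:canonical}}\label{sec:canonical}

\begin{proof}
The given protocol expects a unitary on $\cH$, whereas $O_\psi$ acts on $\cH_\bot$. We remove the extra dimension by treating it as a catalyst.

Let $r=\lceil1/\delta\rceil$, and choose a uniformly random $r$-th root of unity $\omega$. Let $W_\omega$ map $\ket0\mapsto\ket\bot$ and $\ket\bot\mapsto\omega\ket0$, and fix the other basis vectors. Put $S_\psi=O_\psi W_\omega$. Then $S_\psi\ket0=\ket\psi$, and $s\coloneqq\bra\bot S_\psi\ket\bot=-\omega\ip\psi0$. Call $\omega$ good for $\psi$ if $|1-s|\ge2/r$. A bad $\omega$ has $s\neq0$ and $|\arg s|<\pi/r$, because $\sin(\pi/r)\ge2/r$. So at most one $\omega$ is bad for each $\psi$.

Fix $\omega$, and consider only those $\psi$ for which it is good. For $x\in\cH$, put $c(x)=\bra\bot S_\psi\ket x/(1-s)$, so that $|c(x)|\le r\|x\|/2$. Then
\[
S_\psi\bigl(x+c(x)\ket\bot\bigr)=U_\psi x+c(x)\ket\bot
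\]
defines a linear map $U_\psi$ on $\cH$. It preserves norms, so it is unitary, and $U_\psi\ket0=\ket\psi$.

Run the given protocol on $U_\psi$. Consider a forward query with input $x_\psi$, and set $v_\psi=W_\omega(x_\psi+c(x_\psi)\ket\bot)$. The $\ket\bot$ components cancel, which gives
\[
\ip{x_\psi}{x_{\psi'}}-\ip{U_\psi x_\psi}{U_{\psi'}x_{\psi'}}=\ip{v_\psi}{(I-O_\psi^\dag O_{\psi'})v_{\psi'}}.
\]
For an inverse query mapping $U_\psi x_\psi$ to $x_\psi$, note that $O_\psi^\dag=Z_\bot O_\psi Z_\bot$ with $Z_\bot=I-2\ketbra\bot\bot$. The analogous identity therefore holds with $v_\psi=Z_\bot(U_\psi x_\psi+c(x_\psi)\ket\bot)$. Both identities extend to a workspace by summing over a basis. Fixed gates and switched-off queries do not change inner products.

Summing over the $T$ queries gives \eqref{eq:gram} for the initial and final states of the protocol. The catalyst is the direct sum of the vectors $v_\psi$, and its squared norm is at most $T(1+r^2/4)$. By Fact~\ref{fact:catalyst}, $O(T/\delta^4)$ queries to $O_\psi$ reproduce the final state to error $\delta$. Since $\omega$ is bad with probability at most $\delta$, the success probability is at least $p-2\delta$.

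Finally, conjugate the initial state, every fixed gate and the measurement. As $\overline{O_\psi}=O_{\overline\psi}$, the new protocol on $O_{\overline\psi}$ has the same output distribution as the old protocol on $O_\psi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:spectral}}\label{sec:spectral}

\begin{proof}
Under the $A_{ij}$ and $B_{ij}$, the space $\mathcal P$ is an orthogonal sum of copies of $\cQ^{k+1}_\lambda\otimes\cQ^{k+1}_\mu$ with $|\lambda|,|\mu|\le n$. All operators in the lemma preserve each copy, and $\mathcal F$ is the sum of its intersections with the copies. So we work in a single copy. Apply Fact~\ref{fact:GT} to the first factor with $*=0$ and to the second with $*=u$, and write $A_{b0}=\sum_iA_b^{(i)}$ and $B_{bu}=\sum_iB_b^{(i)}$. By Fact~\ref{fact:eigen},
\[
\widehat A_b=\sum_i\widehat A_b^{(i)},\qquad\text{where}\quad\widehat A_b^{(i)}=\frac{A_b^{(i)}}{L+x_i+1}\quad\text{on block }\nu.
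\]

\emph{The Schur complement.}
By \eqref{eq:CG} and \eqref{eq:pf1}, $\Sigma$ acts on block $\nu$ of the first factor as the scalar $Y_\lambda(L)/X(L+1)$. By \eqref{eq:interlace},
\[
\frac{Y_\lambda(L)}{X(L+1)}\le(L+y_1)\prod_{i=1}^k\frac{L+x_i}{L+x_i+1}.
\]
We have $L+y_1\le L+n+k\le3n$. For $i\ge k/2$ we have $\nu_i\le n/i\le2L$, so the $i$-th factor is at most $(3L+k-i)/(3L+k-i+1)$. These bounds telescope, and the other factors are at most $1$. Hence
\begin{equation}\label{eq:Sigma}
\frac{Y_\lambda(L)}{X(L+1)}\le3n\cdot\frac{3L}{3L+\lfloor k/2\rfloor+1}\le\frac{18nL}k=18L^2.
\end{equation}

\emph{The commutator.}
View a vector of $\cQ^{k+1}_\lambda\otimes\cQ^{k+1}_\mu$ as a matrix in the Gelfand--Tsetlin bases. It lies in $\mathcal F$ exactly when this matrix intertwines the two actions of $\mathfrak{gl}_k$. By Schur's lemma, $\mathcal F$ has the orthonormal basis
\[
\ket\nu\coloneqq(\dim\cQ_\nu^k)^{-1/2}\sum_S\ket S\ket S\qquad(\nu\precsim\lambda,\ \nu\precsim\mu),
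\]
where $S$ runs over the basis of block $\nu$. Put $D_i^\dag=\sum_b\widehat A_b^{(i)}B_b^{(i)}$. By \eqref{eq:CG}, both $D_i$ and $D_i^\dag$ preserve $\mathcal F$. On $\mathcal F$, the same relations give $D=\sum_iD_i$, $D^\dag=\sum_iD_i^\dag$, and
\[
D_i^\dag\ket\nu=\frac{a_i(\lambda,\nu)\,a_i(\mu,\nu)\sqrt{\Delta_i(\nu)}}{L+x_i+1}\,\ket{\nu+e_i}.
\]

We claim that $[D_i,D_j^\dag]=0$ for $i\ne j$. The operator $[A_{0b},A_{b'0}]=\delta_{bb'}A_{00}-A_{b'b}$ preserves each block. Its component that shifts $\nu$ by $e_j-e_i$ is $[A_b^{(i)\dag},A_{b'}^{(j)}]$, which must therefore vanish. The factor $1/(L+x_i+1)$ depends only on $\nu_i$, so it commutes with $A^{(j)}_{b'}$, and likewise with $i$ and $j$ exchanged. Thus $[\widehat A_b^{(i)\dag},\widehat A_{b'}^{(j)}]=0$. The same argument gives $[B_b^{(i)\dag},B_{b'}^{(j)}]=0$, and the claim follows.

Consequently $[D,D^\dag]$ is diagonal in the basis $\ket\nu$. By \eqref{eq:pf3}, its eigenvalue is
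\[
\sum_i\frac{q_i(\nu)}{(L+x_i+1)^2}-\sum_i\frac{q_i(\nu-e_i)}{(L+x_i)^2}=H'(L)-2L-c_1\le H'(L).
\]
Let $y'_j=\mu_j+k+1-j$. Applying \eqref{eq:interlace} to both $\lambda$ and $\mu$, and pairing terms with $j=i$, we get
\[
\frac{H'(L)}{H(L)}=\sum_{j=1}^{k+1}\Bigl(\frac1{L+y_j}+\frac1{L+y_j'}\Bigr)-\sum_{i=1}^k\Bigl(\frac1{L+x_i+1}+\frac1{L+x_i}\Bigr)\le\frac2L.
\]
By \eqref{eq:Sigma} and \eqref{eq:pf2}, $0<H(L)\le18L^2(L+k+|\mu|-|\nu|)$. So the eigenvalue is at most $36L(L+k+|\mu|-|\nu|)$. Since $B_{uu}\ket\nu=(|\mu|-|\nu|)\ket\nu$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:disc}}\label{sec:disc}

\begin{proof}
Put $\nabla=\partial-D^\dag$ and $\overline\nabla=\bar\partial+D$. For smooth vector-valued functions $v$ and $w$,
\[
\partial\ip vw=\ip{\overline\nabla v}w+\ip v{\nabla w},\qquad
\bar\partial\ip vw=\ip{\nabla v}w+\ip v{\overline\nabla w},\qquad
\overline\nabla\nabla=\nabla\overline\nabla-[D,D^\dag].
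\]
Let $p=\|f\|^2$ and $J=\ip f{\overline\nabla f}$, so that $|J|\le\sigma$. Then $\partial p=\overline J+\ip f{\nabla f}$, and $\ip f{\nabla\overline\nabla f}=\partial J-\|\overline\nabla f\|^2$. Applying $\bar\partial$ to the first identity and using the second gives
\[
\bar\partial\partial p=2\operatorname{Re}\partial J+\|\nabla f\|^2-\|\overline\nabla f\|^2-\ip f{[D,D^\dag]f}\ \ge\ 2\operatorname{Re}\partial J-\sigma^2-\kappa.
\]
Let $P(s)$ be the average of $p$ over $|z|=s$. The Laplacian is $4\bar\partial\partial$, and the divergence theorem gives $|\int_{|z|\le s}\partial J|\le\pi s\sigma$. Therefore
\[
2\pi s\,P'(s)=\int_{|z|\le s}4\bar\partial\partial p\ \ge\ -8\pi s\sigma-4\pi s^2(\sigma^2+\kappa).
\]
Divide by $2\pi s$ and integrate from $0$ to $\rho$.
\end{proof}

\end{document}
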